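\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\size}{\operatorname{size}}

\begin{document}

\title{Synthesis of Stochastic Flow Networks with Several Inputs and Arbitrary Splitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic flow network routes tokens from its inputs to its outputs through random splitters, and so realizes a stochastic matrix. Zhou, Chen and Bruck asked for the smallest network that realizes a rational target from a given finite set of splitters. They found it for unbiased splitters, one input and two outputs. We determine the optimal size asymptotically for every finite set of splitters and any fixed numbers of inputs and outputs, provided that the entries of the target are bounded away from zero.

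The answer is governed by the \emph{height} $H$ of the target matrix, the least common denominator of all its minors. With two-way rational splitters whose largest denominator is $q$, the optimal size is $\log_q H+O(\log\log H)$, and this size is reached with bounded expected latency. For one input the error term is a constant. For two inputs, an error of order $\log\log H$ is unavoidable in the worst case if the expected latency is to stay bounded. For arbitrary real splitters the optimal size is $(\kappa+o(1))\log_2 H$, where $\kappa>0$ depends on the splitters alone. The height thus plays the role for flow networks that the McMillan degree plays for linear systems.
\end{abstract}

\section{Introduction}

Turning one source of randomness into another is a classical task. Von Neumann \cite{Neumann} obtained a fair coin from a biased one, and Knuth and Yao \cite{KY} found the least expected number of fair tosses needed to sample a given distribution. Their optimal sampler can be exponentially large in the description of a rational target. Saad et al.\ \cite{FLDR} and Draper and Saad \cite{ALDR} therefore designed samplers that use nearly as few tosses and have $O(m\log b)$ nodes, for $m$ outcomes with denominator $b$.

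When the sampler is a physical device, the number of its random components is the main cost. This cost has been studied for sequential machines \cite{Gill}, switching circuits \cite{WB} and combinational logic \cite{Qian}. Zhou, Chen and Bruck \cite{ZCB} introduced stochastic flow networks, in which tokens move through a directed graph of splitters that may contain loops. They posed the problem of realizing a rational distribution with the fewest splitters from a given finite set. They proved that $n$ unbiased splitters realize exactly the probabilities $a/b$ with $b\le 2^n$. For $m$ outputs they obtained the upper bound $(m-1)n$, and they left biased splitters for future work. Their model allows several inputs. Applied row by row to a $k\times m$ matrix with denominator $b$, their method uses $k(m-1)\lceil\log_2 b\rceil$ unbiased splitters, or three times as many biased ones. In the other direction, Skomra's bound on absorption probabilities \cite{Skomra}, also obtained in \cite{Auger}, shows that $\log_q b$ splitters are needed when the splitters have denominators at most $q$.

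In general, neither bound has the right leading term. Define the \emph{height} $H(P)$ of a rational matrix $P$ as the least common denominator of its minors of all orders. Let $\size_S(P)$ be the least number of splitters, with types in a finite set $S$, in a network realizing the $k\times m$ stochastic matrix $P$. Let $\delta$ be the smallest entry of $P$. Throughout, $S$, $k\ge1$ and $m\ge2$ are fixed, implied constants may depend on them, and $\log$ means $\log_2$. We prove the following results.

\begin{enumerate}
\item \emph{Optimal size for rational splitters:} If $S$ consists of two-way rational splitters with largest denominator $q$, and $\delta>0$, then with $H=H(P)$,
$$0\le \size_S(P)-\log_q H= O(\log\log H+\log\tfrac1\delta).$$
The construction has bounded expected latency (Theorems \ref{th_lower} and \ref{th_main}).
\item \emph{Sharper bounds for one input:} For the same splitters and $k=1$, the term $\log\log H$ disappears. We also find, up to a constant, the worst-case size over all distributions with a given denominator (Theorems \ref{th_one} and \ref{th_worst}).
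\item \emph{The price of a second input:} For $k=m=2$ and bounded expected latency, the term $\log\log H$ is necessary (Theorem \ref{th_latency}).
\item \emph{One law for all splitters:} For every finite $S$, with any real probabilities and any numbers of edges, there is a constant $\kappa(S)>0$, independent of $k$ and $m$, such that
$$\size_S(P)=(\kappa(S)+o(1))\log H$$
as $H\to\infty$ with $\log\frac1\delta=o(\log H)$. If $S$ is rational, then $\kappa(S)=1/\log q$ (Theorems \ref{th_all} and \ref{th_kappa}).
\end{enumerate}

For example, $k$ unrelated probabilities with denominator $b$, all bounded away from $0$ and $1$, can be realized together on two shared outputs at asymptotically the cost of one of them.

Minors measure complexity in two older settings. The least number of delays realizing a proper rational transfer matrix is its McMillan degree, the degree of the least common denominator of its minors \cite{Kailath}. The number of additions and subtractions needed for a system of integer linear forms is at least the logarithm of its largest minor \cite{Morgenstern}, and Kochergin \cite{Kochergin} showed this to be asymptotically tight in fixed dimensions. A flow network cannot subtract, and carrying each quantity together with its negative would double the size. Our main new construction produces a quantity and its negative from a single chain of $n$ splitters, with only $O(\log n)$ additional ones.

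Section \ref{sec_pre} collects the basic tools and Section \ref{sec_lower} proves the lower bound. Sections \ref{sec_one} and \ref{sec_many} give the constructions for one input and for several inputs. Section \ref{sec_latency} examines the error terms, Section \ref{sec_all} treats arbitrary splitters, and Section \ref{sec_end} concludes.

\section{Preliminaries}
\label{sec_pre}

This section fixes the model, recalls a simple construction for small parts of a network, and describes the height in terms of a lattice.

\subsection{Networks as Absorbing Markov Chains}

A splitter type is a vector of at least two positive numbers with sum $1$, the probabilities of its outgoing edges. A $p$-splitter, or two-way splitter, has type $(p,1-p)$. The denominator of a rational vector is the least common denominator of its entries. Each type in $S$ may be used any number of times.

In a network, every input and every outgoing edge of a splitter leads to a splitter or to an output. Edges merge at no cost, and some output must be reachable from each splitter. The network realizes $P$ if a token entering input $i$ leaves at output $l$ with probability $P_{il}$. Its \emph{size} is the number of splitters. Its \emph{expected latency} $ET$ is the expected number of passages of a token through splitters, maximized over the inputs.

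For a network of size $s$, let $Q$ be the $s\times s$ matrix of transition probabilities between splitters, and let $R$ be the $s\times m$ matrix of transitions to outputs. Row $v$ of
$$X=(I-Q)^{-1}R$$
is the output distribution of a token started at $v$. We call it the \emph{value} of $v$. The value of an output is the corresponding unit vector. The values are the unique solution of the equations stating that each splitter's value is the weighted average of its successors' values.

We will assemble networks from subnetworks, whose inputs and outputs we call \emph{entrances} and \emph{ports}. The values of the entrances are then the unique solution of the corresponding averaging equations. The number $w$ of ports will always be bounded in terms of $k$ and $m$.

\subsection{Small Subnetworks}

The following is a weak form of a construction in \cite{ZCB}.

\begin{Lemma}\label{lem_small}
For any $S$, a distribution on $w$ ports with denominator at most $b$, where $b\ge2$, can be realized with $O(\log b)$ splitters and expected latency $O(1)$.
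\end{Lemma}

\begin{proof}
Merging edges turns any splitter into a two-way splitter, and three copies of that give a $\frac12$-splitter by von Neumann's method. We may assume that the target is $(a_1,\dots,a_w)/b$. Let $n=\lceil\log b\rceil$. The Knuth--Yao tree for $(a_1,\dots,a_w,2^n-b)/2^n$ has at most $w$ inner nodes on each of $n$ levels, so its expected depth is at most $2w$. Return its last outcome, which has probability less than $\frac12$, to the root.
\end{proof}

\subsection{The Height of a Matrix}

For a rational $k\times m$ matrix $P$, let $G(P)$ be the subgroup of $(\mathbb{Q}/\Z)^m$ generated by its rows, and let
$$L(P)=\{c\in\Z^k: cP\in\Z^m\}.$$
We count $1$ as the minor of order zero.

\begin{Lemma}\label{lem_height}
$H(P)=|G(P)|=[\Z^k:L(P)]$.
\end{Lemma}

\begin{proof}
The map $c\mapsto cP$ from $\Z^k$ onto $G(P)$ has kernel $L(P)$, which gives the second equality. Multiplying $P$ on either side by a unimodular matrix preserves this index. By the Cauchy--Binet formula it also preserves $H(P)$. Using the Smith normal form, we may therefore assume that $P$ is diagonal, with denominators $f_i$ on the diagonal. The index is $\prod f_i$, and the denominator of every minor divides it. For each prime $\ell$, the product of the diagonal entries with $\ell\mid f_i$ is a minor whose denominator contains the full power of $\ell$ in $\prod f_i$.
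\end{proof}

A single distribution with denominator $b$ has height $b$. A stochastic matrix whose entries have least common denominator $b$ satisfies $b\le H(P)\le b^{\min(k,m-1)}$. A rational stochastic matrix with positive entries has $H(P)\ge2$ and $\log\frac1\delta\ge1$.

\section{A Lower Bound on the Network Size}
\label{sec_lower}

The determinant argument of \cite{ZCB,Skomra} bounds the denominators of the entries of $P$. Here we extend it to the height.

\begin{Theorem}\label{th_lower}
If all types in $S$ are rational, with denominators at most $q$, then every rational stochastic matrix $P$ satisfies $\size_S(P)\ge\log_q H(P)$.
\end{Theorem}

\begin{proof}
Consider a network of size $s$ realizing $P$, and let $q_v$ be the denominator of splitter $v$. The matrices
$$\Delta=\operatorname{diag}(q_v)(I-Q),\qquad \Delta X=\operatorname{diag}(q_v)R$$
are integral. Hence the row lattice $\Z^s\Delta$ lies in $L(X)$. Let $\iota$ be its index there. By Lemma \ref{lem_height}, $|\det\Delta|=\iota H(X)$.

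By the matrix-tree theorem, $\det(I-Q)$ is the probability that no cycle appears when each splitter independently selects one outgoing edge. Thus $0<\det\Delta\le q^s$. Each row of $P$ is a row of $X$ or a unit vector, so $G(P)\subseteq G(X)$. It follows that
\begin{equation}\label{eq_index}
\iota H(P)\le q^s,
\end{equation}
and $\iota\ge1$.
\end{proof}

\section{Constructions for One Input}
\label{sec_one}

In this section and the next, $S$ consists of two-way rational splitters and $q$ is their largest denominator. We fix a $p$-splitter in $S$ with $p=r/q\le\frac12$ in lowest terms.

\subsection{Spines and Digits}

A \emph{spine} of length $n$ is a sequence of $p$-splitters $v_1,\dots,v_n$ wired as follows.
\begin{enumerate}
\item The \emph{forward edge} of $v_j$, which has probability $p$, enters $v_{j+1}$. That of $v_n$ is left open.
\item The \emph{side edge} of $v_j$, which has probability $1-p$, is open or enters some $v_i$ with $i\ge j+2$.
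\item The side edges of $v_1$ and $v_n$ are open, and so is at least one among any three consecutive side edges.
\end{enumerate}
Open edges are called \emph{taps}. From any position, a token reaches a tap within three steps with probability at least $p^2(1-p)$. So its expected time in the spine is $O(1)$.

Given $w$ ports, let $K=w^2q^3$. A \emph{digit} is a distribution on the ports whose entries are multiples of $1/K$. There are $O(1)$ digits, and we build one subnetwork for each by Lemma \ref{lem_small}. Any number of taps may share a digit. The idea of a shared table of digit vectors comes from addition chains \cite{Straus}.

\begin{Lemma}\label{lem_spine}
Let $\pi$ be a distribution on $w$ ports, and let $E$ be a positive integer with $Eq^n\pi\in\Z^w$. The taps of any spine of length $n$ can be connected to digits so that the distribution $\nu$ obtained from $v_1$ satisfies $E\pi-\nu\in K^{-1}\Z^w$.
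\end{Lemma}

\begin{proof}
Let $\alpha_j$ be the probability that a token from $v_1$ visits $v_j$. Then $\alpha_1=1$, and $\alpha_{j+1}$ is $p\alpha_j$ plus a sum of terms $(1-p)\alpha_i$ with $i\le j-1$. By induction, $q^{j-1}\alpha_j$ is an integer congruent to $r^{j-1}$ modulo $q$. Hence the side edge of $v_j$ is used with probability $A_j/q^j$, where $A_j$ is an integer coprime to $q$.

Let $u$ be the uniform distribution on the ports, and let $\Lambda$ be the lattice of integer vectors with coordinate sum zero. Let $a_e$ be the probability of reaching tap $e$. We connect $e$ to the digit $u+\lambda_e/K$, with $\lambda_e\in\Lambda$ to be chosen. Then $\nu=u+\sum_e a_e\lambda_e/K$. Since $Ku$ is integral, it suffices to bring the residual
$$KE(\pi-u)-\sum_e a_e\lambda_e$$
into $\Lambda$.

Start with all $\lambda_e=0$, so that the residual lies in $q^{-n}\Lambda$. Visit the open side edges from $v_n$ down to $v_1$. Suppose that on reaching the side edge $e$ of $v_j$, the residual is $\lambda/q^j$ with $\lambda\in\Lambda$. Choose $\lambda_e\in\Lambda$ with
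$$A_j\lambda_e\equiv\lambda\pmod{q^3}$$
and with its first $w-1$ coordinates in $[0,q^3)$. The congruence in the last coordinate follows from the others. All coordinates have absolute value at most $wq^3=K/w$, so $u+\lambda_e/K$ is a digit. The new residual lies in $q^{3-j}\Lambda$. The next open side edge has index at least $j-3$, so the process can continue. After $v_1$ the residual lies in $\Lambda$.
\end{proof}

Suppose in addition that every entry of $\pi$ is at least $1/E$. Put in front of the spine a subnetwork that sends a token
\begin{equation}\label{eq_front}
\begin{array}{ll}
\text{to } v_1 & \text{with probability } 1/E,\\
\text{to port } l & \text{with probability } \pi_l-\nu_l/E.
\end{array}
\end{equation}
These probabilities are nonnegative multiples of $1/(EK)$ with sum $1$. By Lemma \ref{lem_small}, the whole subnetwork realizes $\pi$ exactly, with $n+O(\log E)$ splitters and expected latency $O(1)$.

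\subsection{Rational Distributions}

\begin{Theorem}\label{th_one}
Let $S$ consist of two-way rational splitters with largest denominator $q$. A distribution $(a_1,\dots,a_m)/b$ with smallest entry $\delta>0$ can be realized with $\log_q b+O(\log\frac1\delta)$ splitters and $ET=O(1)$.
\end{Theorem}

\begin{proof}
Let $n=\lceil\log_q b\rceil$, $E=\lceil4/\delta\rceil$ and $t=\lfloor Eq^n/(2b)\rfloor$. Then $\frac14\le tb/(Eq^n)\le\frac12$. All entries of the distribution
$$\pi=\frac{1}{Eq^n}\,(ta_1,\dots,ta_m,\;Eq^n-tb)$$
are at least $\delta/4\ge1/E$. Realize $\pi$ by Lemma \ref{lem_spine} and (\ref{eq_front}), using the spine whose side edges are all open. Connect the last port to the input. Each pass ends at an output with probability at least $\frac14$, and the outputs are reached in the ratio $a_1:\dots:a_m$.
\end{proof}

When very small entries are allowed, the worst case is decided by the smallest edge probability instead of the largest denominator.

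\begin{Theorem}\label{th_worst}
Let $S$ consist of two-way rational splitters with smallest edge probability $p_0$. Every distribution $(a_1,\dots,a_m)/b$ can be realized with $\log_{1/p_0}b+O(1)$ splitters. A distribution with an entry $1/b$ needs at least $\log_{1/p_0}b$.
\end{Theorem}

\begin{proof}
a) We use expansions in a rational base \cite{AFS}. Write $p_0=r_0/q_0$ and let $n=\lfloor\log_{1/p_0}b\rfloor+1$. Starting from $a_l$, apply $a\mapsto\lfloor p_0a\rfloor$ a total of $n$ times. The result is $0$, and each step discards a multiple of $1/q_0$ in $[0,1)$. Hence
$$p_0^na_l=\sum_{j=1}^n p_0^{j-1}\frac{d_{lj}}{q_0},\qquad d_{lj}\in\{0,\dots,q_0-1\}.$$
Chain $n$ $p_0$-splitters along their $p_0$-edges. Let the side edge of the $j$th one enter a subnetwork that leads to output $l$ with probability $d_{lj}/(mq_0)$ and otherwise returns to the input. Only $O(1)$ different subnetworks occur, and they are shared. The last forward edge also returns to the input. One pass reaches output $l$ with probability $(1-p_0)p_0^na_l/m$, which is proportional to $a_l$.

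b) In a network of size $s$, a reachable output is reached along some simple path. Its probability is therefore at least $p_0^s$.
\end{proof}

For unbiased splitters, Theorems \ref{th_lower} and \ref{th_worst} show that every distribution on $m$ outputs with denominator $b$ has optimal size $\log b+O(1)$.

\section{Construction for Several Inputs}
\label{sec_many}

In this section we match the lower bound for matrices. Lattice reduction will describe the rows of $P$ by $k$ linear equations whose denominators multiply to $O(H(P))$ when $\delta$ is fixed. The coefficients have both signs, so each unknown must be available together with its negative. We first show how to obtain both from one spine.

\subsection{A Spine with Two Entrances}

We add a second entrance whose tap probabilities cancel those of $v_1$, up to numbers with a small denominator.

\begin{Lemma}\label{lem_ladder}
For every $n\ge1$ there are a spine of length $n$, a subnetwork called the feeder, and a positive integer $D\le(2n)^{O(1)}$ with the following properties. The feeder has one entrance $f$, size $O(\log 2n)$ and expected latency $O(1)$. Each of its ports enters the spine or is a further tap. If $a_e$ and $b_e$ are the probabilities of reaching tap $e$ from $v_1$ and from $f$, then
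$$a_e+b_e\in D^{-1}\Z\quad\text{for every tap } e.$$
\end{Lemma}

\begin{proof}
Send one unit of flow into $v_1$ and one unit into $f$. The flow on a tap $e$ is then $a_e+b_e$. We build an infinite network with explicit flows and then truncate it. Put
$$c_1=\frac{p}{1+p+p^2},\qquad c_2=pc_1,\qquad y_i=(c_1c_2)^i.$$
Since $p\le\frac12$, we have $p^2\le c_1\le p$.

1) \emph{Triples.} A triple of \emph{load} $y$ consists of three consecutive spine splitters carrying flows $y$, $py$ and $p^2y$. It passes $p^3y$ forward. Call an edge with flow $(1-p^3)y$ a \emph{$y$-supply}. A triple has load $y$ if its first splitter receives flow $p^3y$ and one $y$-supply, and nothing else enters the triple. Because
$$(1-p)p=(1-p^3)c_1,\qquad (1-p)p^2=(1-p^3)c_2,$$
its second side edge is then a $c_1y$-supply and its third is a $c_2y$-supply.

2) \emph{Stages and rounds.} A \emph{stage} of load $y$ is a run of triples of load $y$, followed by two single splitters. It passes $p^5y$ forward. The spine is the concatenation of rounds $i=0,1,2,\dots$. Round $i$ has three stages, each with $2^i$ triples, whose loads are
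$$y_i,\qquad c_1y_i,\qquad c_2y_i.$$

The first triple of round $0$ gets load $1$ from the unit flow into $v_1$. Every other triple needs one supply. The first stage of round $i$ emits exactly the supplies needed by its second and third stages. The third side edges of the second stage and the second side edges of the third stage are all $y_{i+1}$-supplies. There are $2^{i+1}$ of them, one for each triple in the first stage of round $i+1$. We connect the supplies accordingly and leave all other side edges open.

Each connected side edge jumps over at least two single splitters. The side edge of every single splitter is open, as is the first side edge of every triple. So the rules for a spine are met.

3) \emph{The feeder.} Inside a stage of load $y$, each triple passes the required flow $p^3y$ to the next one. When a stage of load $y'$ follows one of load $y$, its first triple receives $p^5y$ but needs $p^3y'$. The ratio $y'/y$ is $c_1$ or $p$, so the deficit $p^3(y'-p^2y)$ is nonnegative. The deficits after the three stages of round $i$ are $\theta_1y_i$, $\theta_2y_i$ and $\theta_3y_i$, for rational constants $\theta_j\in[0,\frac18]$ that do not depend on $i$.

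Since $c_1c_2\le\frac18$, Lemma \ref{lem_small} gives a fixed subnetwork with distribution
$$(\theta_1,\ \theta_2,\ \theta_3,\ c_1c_2,\ 1-\theta_1-\theta_2-\theta_3-c_1c_2).$$
The feeder is a chain of copies $0,1,2,\dots$ of it, linked through the fourth port, and $f$ is the entrance of copy $0$. Copy $i$ receives flow $y_i$. Its first three ports make up the three deficits of round $i$, and its fifth port is a tap. By induction along the spine, every triple has the stated load.

4) \emph{Truncation.} Keep $v_1,\dots,v_n$ and the copies $0,\dots,\lfloor\log n\rfloor$, and turn all connections into deleted parts into taps. Only rounds $i\le\log n$ meet the retained spine, so no retained flow changes. Every tap carries $y_i$ times a number from a fixed finite set of rationals, for some $i\le\log n$. These flows have a common denominator $D\le(2n)^{O(1)}$.
\end{proof}

For example, $p=\frac12$ gives $c_1=\frac27$ and $c_2=\frac17$. The second triple receives $\frac1{32}$ along the spine, $\frac1{224}$ from the feeder and a supply of $\frac14$, for a load of $\frac27$. In general $a_e$ has a denominator as large as $q^n$, while that of $a_e+b_e$ is polynomial in $n$.

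\begin{Lemma}\label{lem_pair}
Let $n$ and $E$ be positive integers. Let $\pi^+$ and $\pi^-$ be distributions on $w\ge2$ ports with all entries at least $1/E$, such that $Eq^n\pi^+$ and $E(\pi^++\pi^-)$ are integer vectors. Then one subnetwork with two entrances realizes both, with $n+O(\log nE)$ splitters and expected latency $O(1)$.
\end{Lemma}

\begin{proof}
Take the spine and the feeder of Lemma \ref{lem_ladder}. Connect the taps of the spine to digits by applying Lemma \ref{lem_spine} to $\pi^+$, and connect the taps of the feeder to any digit. Let $\nu^+$ and $\nu^-$ be the distributions obtained from $v_1$ and from $f$. The first entrance is given by (\ref{eq_front}).

The vector $\nu^++\nu^-$ is a combination of digits with weights $a_e+b_e$, so it lies in $(KD)^{-1}\Z^w$. The same is therefore true of
$$E\pi^--\nu^-=E(\pi^++\pi^-)-(E\pi^+-\nu^+)-(\nu^++\nu^-).$$
Let the second entrance lead to $f$ with probability $1/E$, and to port $l$ with probability $\pi^-_l-\nu^-_l/E\ge0$. This distribution has denominator at most $EKD$, so by Lemma \ref{lem_small} it costs $O(\log nE)$ splitters.
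\end{proof}

\subsection{Positive Rational Matrices}

\begin{Theorem}\label{th_main}
Let $S$ consist of two-way rational splitters with largest denominator $q$. Every rational $k\times m$ stochastic matrix $P$ with height $H$ and smallest entry $\delta>0$ can be realized with
$$\log_q H+O(\log\log H+\log\tfrac1\delta)$$
splitters and $ET=O(1)$.
\end{Theorem}

\begin{proof}
Put $w=2k+m$ and $\eta=1/(2w)$. Let $\mathbf{u}$ be the uniform distribution on the $m$ outputs.

1) \emph{A nearly diagonal system.} The lattice $L(P)$ has determinant $H$. By \cite{LLL}, it has a basis $\beta_1,\dots,\beta_k$ whose Euclidean lengths satisfy
$$\prod_i|\beta_i|\le 2^{k(k-1)/4}H.$$
Let $B$ have rows $\beta_i$ and let $\hat B$ have rows $\beta_i/|\beta_i|$. Then $|\det\hat B|\ge2^{-k(k-1)/4}$, so the entries of $\hat B^{-1}$ are $O(1)$.

Let $J=k+k/\eta$, and obtain $U$ by rounding each entry of $J\hat B^{-1}$ to a nearest integer. The entries of $\hat BU-JI$ have absolute value at most $k$. Hence the integer matrix $M=BU$ satisfies
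\begin{equation}\label{eq_dom}
M_{ii}>0,\quad |M_{ij}|\le\eta M_{ii}\ \ (j\ne i),\quad \prod_i M_{ii}=O(H).
\end{equation}
Since $k\eta<1$, the matrix $M$ is strictly diagonally dominant. So $M$ and $U$ are invertible. As $U$ is an integer matrix with entries $O(1)$, the entries of $U^{-1}$ are also $O(1)$.

2) \emph{Small unknowns.} Let $g=\lceil6k/\delta\rceil$ and $F=g\max|U_{ij}|$. For a positive integer $N$, choose a matrix $P_0$ with entries in $N^{-1}\Z$ and row sums $1$ that is entrywise within $m/N$ of $P$. Define $Y$, with rows $y_1,\dots,y_k$, by
\begin{equation}\label{eq_PY}
P=P_0+\frac1F\,UY.
\end{equation}
Take $N$ to be a sufficiently large constant multiple of $g$. Then the entries of $P_0$ are at least $\delta/2$, and those of $Y$ are at most $\eta/2$ in absolute value.

Let $z_i$ be row $i$ of $MY=F(BP-BP_0)$. Since $BP$ is integral, $z_i\in N^{-1}\Z^m$. Its coordinates sum to zero. By (\ref{eq_dom}), they are at most $\eta M_{ii}$ in absolute value.

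3) \emph{Passing to powers of $q$.} Let $n_i$ be the least integer with $q^{n_i}\ge M_{ii}/\eta$, and let
$$\xi_i=q^{-n_i}\lfloor q^{n_i}/M_{ii}\rfloor.$$
Then $0\le1-\xi_iM_{ii}\le\eta$, and by (\ref{eq_dom}),
\begin{equation}\label{eq_sum}
\sum_i n_i\le\log_q H+O(1).
\end{equation}
Set $\alpha_{ii}=1-\xi_iM_{ii}$, $\alpha_{ij}=-\xi_iM_{ij}$ for $j\neq i$, and $\gamma_i=\xi_iz_i$. The equation $\sum_jM_{ij}y_j=z_i$ becomes
\begin{equation}\label{eq_fix}
y_i=\sum_j\alpha_{ij}y_j+\gamma_i.
\end{equation}
The numbers $\alpha_{ij}$ and the coordinates of $\gamma_i$ are multiples of $1/(Nq^{n_i})$, of absolute value at most $\eta$.

4) \emph{The feedback network.} We use $k$ subnetworks, of which the $i$th has entrances $A_i^+$ and $A_i^-$. Each has $w$ ports, connected to the $2k$ entrances and the $m$ outputs. Let $\varphi_i$ be the vector on the ports that equals $\alpha_{ij}/2$ at $A_j^+$, equals $-\alpha_{ij}/2$ at $A_j^-$, and equals $\gamma_i$ on the outputs. Its coordinates sum to zero. Define
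$$\pi_i^\pm=(\tfrac1w,\dots,\tfrac1w)\pm\varphi_i.$$
These are distributions with entries at least $1/(2w)$. They satisfy the hypotheses of Lemma \ref{lem_pair} with $n=n_i$ and $E=2wN$. Let the $i$th subnetwork realize $\pi_i^\pm$ from $A_i^\pm$.

Each pass through a subnetwork ends at an output with probability at least $m/(2w)$. So the network is absorbing and its expected latency is $O(1)$.

We claim that the value of $A_j^\pm$ is $\mathbf{u}\pm y_j$. Under this assignment, the uniform average of the $w$ port values is $\mathbf{u}$. Their average with weights $\pi_i^\pm$ is therefore
$$\mathbf{u}\pm\Big(\sum_j\alpha_{ij}y_j+\gamma_i\Big)=\mathbf{u}\pm y_i,$$
by (\ref{eq_fix}). The averaging equations have only one solution, which proves the claim.

5) \emph{The inputs.} From input $i$, send a token to $A_j^+$ with probability $1/g+U_{ij}/F$ and to $A_j^-$ with probability $1/g$, for each $j$. These probabilities are nonnegative, and their sum $\rho_i$ is at most $3k/g\le\delta/2$. Send the token to output $l$ with probability $(P_0)_{il}-\rho_i/m\ge0$. The resulting output distribution is row $i$ of $P_0$ plus $\sum_jU_{ij}y_j/F$. By (\ref{eq_PY}), this is row $i$ of $P$.

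These $k$ distributions have denominators at most $mNF=O(\delta^{-2})$. By Lemma \ref{lem_small} they cost $O(\log\frac1\delta)$ splitters and add $O(1)$ to the latency. The total size is
$$\sum_i\big(n_i+O(\log n_iE)\big)+O(\log\tfrac1\delta).$$
Since $E=O(1/\delta)$, the theorem follows from (\ref{eq_sum}).
\end{proof}

As an example, let row $i$ of $P$ be $(a_i/b_i,\,1-a_i/b_i)$, in lowest terms and bounded away from the endpoints. The group $G(P)$ is cyclic of order $\operatorname{lcm}(b_1,\dots,b_k)$. So the optimal size is asymptotic to $\log_q\operatorname{lcm}(b_1,\dots,b_k)$, whatever the numerators are.

\section{Expected Latency and the Error Terms}
\label{sec_latency}

With one input and fixed $\delta$, bounded expected latency costs only a constant number of splitters beyond the lower bound. This was shown in \cite{ZCB} for unbiased splitters and two outputs, and Theorem \ref{th_one} extends it. We now show that it fails for two inputs.

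\begin{Theorem}\label{th_latency}
Let all types in $S$ be rational with denominators at most $q$, and let $x\in(0,1)$ have denominator $b$. Every network realizing the matrix
$$P=\begin{pmatrix}x&1-x\\1-x&x\end{pmatrix},$$
which has height $b$, has size at least
$$\log_q b+\log_q\log_q b-\log_q ET.$$
\end{Theorem}

\begin{proof}
The group $G(P)$ is generated by $(x,-x)$, so $H(P)=b$. Delete the splitters that cannot be reached from an input, and let $s$ be the number that remain. We use the notation in the proof of Theorem \ref{th_lower}.

Both inputs lead to splitters. Let $c\in\Z^s$ be the sum of the two corresponding unit vectors. Since $cX=(1,1)$, we have $c\in L(X)$. Thus $\iota c=z\Delta$ for some $z\in\Z^s$.

The vector $\mu=c(I-Q)^{-1}$ gives the expected numbers of visits to the splitters when one token enters at each input. We have $\mu_v=q_vz_v/\iota$ and $\mu_v>0$, so $\mu_v\ge2/\iota$ for every $v$. Summing over $v$ gives $2ET\ge2s/\iota$. By Theorem \ref{th_lower},
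$$\iota\ge\frac{s}{ET}\ge\frac{\log_q b}{ET}.$$
Substituting this into (\ref{eq_index}) gives the bound.
\end{proof}

For two-way rational splitters and $x$ bounded away from $0$ and $1$, Theorems \ref{th_main} and \ref{th_latency} match. Under any sufficiently large constant bound on the expected latency, the optimal size for these matrices is $\log_q b+\Theta(\log\log b)$.

The dependence on $\delta$ is also needed. With $\frac25$-splitters, the probability $1/b$ requires at least $\log_{5/2}b$ splitters by Theorem \ref{th_worst}, although $\log_qH=\log_5b$.

Zero entries can break the height law even for unbiased splitters. For $x\in(0,1)$ with denominator $b$, the matrix
$$\begin{pmatrix}x&1-x&0\\0&x&1-x\\1-x&0&x\end{pmatrix}$$
has height $b^2$. A splitter reachable from two inputs can reach only one output, and may be replaced by that output. What remains splits into three disjoint networks that each realize $x$. So at least $3\log_qb$ splitters are needed.

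\section{Arbitrary Splitters}
\label{sec_all}

In this section $S$ is any finite set of splitters. Write $\size_S(a/b)$ for the optimal size of the distribution $(a/b,1-a/b)$, and define
$$\kappa(S)=\inf\frac{\size_S(a/b)}{\log b},$$
where $a/b$ ranges over the fractions in $(0,1)$ in lowest terms. Von Neumann's method gives $\kappa(S)\le3$. Lemma \ref{lem_positive} in the appendix shows that $\kappa(S)>0$.

To show that this constant also governs matrices, we use feedback to concentrate almost all of the height of a matrix in one probability. The step is analogous to reducing a linear system to one input and one output by constant feedback \cite{BP}.

\begin{Lemma}\label{lem_feedback}
Let $P$ be a rational stochastic matrix with positive entries and height $H$. By adding $O(1+\log\log H)$ splitters to any network for $P$, we can realize a rational probability whose denominator $b$ satisfies
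$$\log b\ge\log H-O(1+\log\log H).$$
\end{Lemma}

\begin{proof}
1) \emph{Closing the loop.} Let $N$ be the least integer greater than $4km$ such that $2^N\ge2M^2$, where
$$M=HV^k(N+1)^{km},\qquad V=2kN.$$
Then $N=O(\log H)$. Let $T=(t_{ji})$ be an $m\times k$ matrix with entries in $\{1,\dots,N\}$, to be chosen later.

A token starts at input $1$. On leaving output $j$, it returns to input $i$ with probability $t_{ji}/V$. For each $j$ these probabilities sum to at most $\frac12$. On leaving output $1$, it is accepted with probability $\frac12$. In all remaining cases it is rejected. By Lemma \ref{lem_small}, this takes $O(\log N)$ additional splitters. The probability of acceptance is
$$x=kN\big[(VI-PT)^{-1}P\big]_{11}=kN\,\frac{\Psi(T)}{\Phi(T)},$$
where, by Jacobi's formula, we may take
$$\Phi=H\det(VI-PT),\qquad \Psi=-\frac{\partial\Phi}{\partial t_{11}}.$$
The eigenvalues of $PT/V$ have modulus at most $\frac12$, so
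\begin{equation}\label{eq_big}
|\Phi(T)|\ge H(V/2)^k.
\end{equation}
It remains to choose $T$ so that little cancels in $\Psi/\Phi$.

2) \emph{The two polynomials.} Regard the entries of $T$ as variables. By the Cauchy--Binet formula,
$$\Phi=H\sum_{|\mathcal I|=|\mathcal J|}(-1)^{|\mathcal I|}V^{k-|\mathcal I|}\det P_{\mathcal I\mathcal J}\,\det T_{\mathcal J\mathcal I}.$$
Different terms have no monomial in common. So $\Phi$ and $\Psi$ have integer coefficients and degree at most one in each variable. Minors of a stochastic matrix have absolute value at most $1$, so the coefficients are bounded by $HV^k$.

Call the greatest common divisor of all coefficients of $\Phi$ and $\Psi$ their \emph{content}. By the definition of $H$, the integers $H\det P_{\mathcal I\mathcal J}$ have greatest common divisor $1$. Hence the content divides $V^k$.

For each variable $t$, put $W_t=\Phi\,\partial_t\Psi-\Psi\,\partial_t\Phi$. This polynomial is nonzero, because at $T=0$,
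$$\frac{\partial(\Psi/\Phi)}{\partial t_{ji}}=\frac{P_{1j}P_{i1}}{V^2}>0.$$

3) \emph{Choosing $T$.} We assign values to the variables one at a time, keeping $W_t\ne0$ for every unassigned $t$. Throughout, the coefficients of $\Phi$ and $\Psi$ stay bounded by $M$.

Let $t$ be the next variable, and write
$$(\Phi,\Psi)=(\Phi_0,\Psi_0)+t(\Phi_1,\Psi_1).$$
Since $W_t=\Phi_0\Psi_1-\Psi_0\Phi_1\ne0$, the coefficient vectors of the two pairs on the right are linearly independent. By Lemma \ref{lem_content} in the appendix, fewer than $N/2$ values of $t$ multiply the content by more than $4N^2$. Each other $W_{t'}$ has degree at most two in $t$, so it vanishes identically for at most two values of $t$. As $2km<N/2$, some value avoids all these events.

After the last assignment,
$$\gcd(\Phi(T),\Psi(T))\le V^k(4N^2)^{km}.$$
By (\ref{eq_big}), the denominator of $x$ is at least
$$\frac{H}{2^k\,kN\,(4N^2)^{km}}.$$
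Since $N=O(\log H)$, this is the required bound.
\end{proof}

\begin{Theorem}\label{th_all}
Let $S$ be any finite set of splitters and let $\varepsilon>0$. Every rational $k\times m$ stochastic matrix $P$ with height $H$ and smallest entry $\delta>0$ satisfies
\begin{align*}
\size_S(P)&\ge\kappa(S)\log H-O(1+\log\log H),\\
\size_S(P)&\le(\kappa(S)+\varepsilon)\log H+O_\varepsilon(\log\tfrac1\delta).
\end{align*}
In particular, $\size_S(P)/\log H\to\kappa(S)$ whenever $H\to\infty$ and $\log\frac1\delta=o(\log H)$.
\end{Theorem}

\begin{proof}
a) Apply Lemma \ref{lem_feedback} to an optimal network for $P$. By the definition of $\kappa(S)$, the resulting network has at least $\kappa(S)\log b$ splitters. This gives the lower bound.

b) Choose a fraction $r/q\in(0,1)$ in lowest terms that has a network of size $s_0\le(\kappa(S)+\varepsilon/2)\log q$. Build a network for $P$ from $\frac rq$-splitters by Theorem \ref{th_main}, and replace each splitter by a copy of that network. The size is at most
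$$s_0\log_qH+O_\varepsilon(\log\log H+\log\tfrac1\delta).$$
The $\log\log H$ term is at most $\frac\varepsilon2\log H+O_\varepsilon(1)$, which gives the upper bound.
\end{proof}

The lower bound in Theorem \ref{th_all} also lets us compute the constant for rational splitters with more than two edges.

\begin{Theorem}\label{th_kappa}
If all types in $S$ are rational and $q$ is their largest denominator, then $\kappa(S)=1/\log q$.
\end{Theorem}

\begin{proof}
Theorem \ref{th_lower} gives $\kappa(S)\ge1/\log q$. For the converse, let $(p_1,\dots,p_d)\in S$ have denominator $q$, and let $s\ge d$. Place copies of this splitter at positions $1,\dots,s$ and outputs at positions $s+1,\dots,s+d$. Let edge $i$ of position $j$ lead to position $j+i$, and attach the inputs to positions $1,\dots,d$.

This network realizes $C^s$, where $C$ is the companion matrix with first row $(p_1,\dots,p_d)$ and ones just below the diagonal. Every input reaches every output, so $C^s$ has positive entries.

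The characteristic polynomial of $C$ is $z^d-\sum_ip_iz^{d-i}$, whose coefficients have least common denominator $q$. By Gauss's lemma, for each prime $\ell$, the largest $\ell$-adic absolute value of a coefficient of a monic polynomial equals $\prod\max(1,|\lambda|_\ell)$, taken over its roots $\lambda$. Hence the coefficients of the characteristic polynomial of $C^s$ have least common denominator $q^s$. Up to sign they are sums of minors, so $H(C^s)\ge q^s$. Equality holds by Theorem \ref{th_lower}.

Theorem \ref{th_all} now gives $s\ge\kappa(S)\,s\log q-O(\log s)$. Letting $s\to\infty$ yields $\kappa(S)\le1/\log q$.
\end{proof}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Splitters and target & Size from the constructions in \cite{ZCB} & Optimal size\\
\hline
Unbiased, one input & $\le(m-1)\lceil\log b\rceil$ & $\log b+O(1)$\\
\hline
Two-way rational, one input & $\le3(m-1)\lceil\log b\rceil$ & $\log_qb+O(1)$\\
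\hline
Two-way rational, $k$ inputs & $\le3k(m-1)\lceil\log b\rceil$ & $\log_qH+O(\log\log H)$\\
\hline
Arbitrary, $k$ inputs & $\le3k(m-1)\lceil\log b\rceil$ & $(\kappa(S)+o(1))\log H$\\
\hline
\end{tabular}
\caption{Network sizes for a target with denominator $b$ and height $H$, with $S$, $k$ and $m$ fixed. Except in the first row, the entries of the target are bounded away from zero.}
\label{tab}
\end{table*}

\section{Concluding Remarks}
\label{sec_end}

In fixed dimensions and away from the boundary, the cost of a rational stochastic matrix separates into two factors. The target contributes the logarithm of its height, and the splitters contribute the constant $\kappa(S)$. Table \ref{tab} compares these results with the earlier constructions.

Several questions remain. We do not know whether the term $\log\log H$ is needed when the expected latency is unrestricted. We have not determined $\kappa(S)$ for irrational splitters. Section \ref{sec_latency} shows that matrices with zero or very small entries call for a finer invariant than the height. Finally, our table of digits grows exponentially with $k+m$, so dimensions that grow with the height need a separate analysis.

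\appendix

\begin{Lemma}\label{lem_content}
Let $\alpha$ and $\beta$ be linearly independent integer vectors with entries of absolute value at most $M$. Let $g$ be the greatest common divisor of all their entries, and let $g_t$ be that of the entries of $\alpha+t\beta$. If $2^N\ge2M^2$, then $g_t>4N^2g$ for fewer than $N/2$ values $t\in\{1,\dots,N\}$.
\end{Lemma}

\begin{proof}
After dividing by $g$, we may assume $g=1$. Let $d$ be a nonzero $2\times2$ minor of the matrix with rows $\alpha$ and $\beta$. Then $|d|\le2M^2$, and every $g_t$ divides $d$. For $t\ne t'$, the number $\gcd(g_t,g_{t'})$ divides all entries of $(t-t')\alpha$ and $(t-t')\beta$, so it divides $t-t'$.

Fix a prime, and choose $t^*$ so that its exponent in $g_{t^*}$ is largest. That exponent is at most its exponent in $d$. For $t\ne t^*$, its exponent in $g_t$ is at most its exponent in $t-t^*$. The product of the numbers $|t-t^*|$ is $(t^*-1)!\,(N-t^*)!$, which divides $(N-1)!$. Therefore $\prod_t g_t$ divides $d\,(N-1)!$, and
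$$\prod_{t=1}^Ng_t\le2M^2(N-1)!\le(2N)^N.$$
So fewer than $N/2$ of the factors exceed $(2N)^2$.
\end{proof}

\begin{Lemma}\label{lem_positive}
$\kappa(S)>0$ for every finite set $S$ of splitters.
\end{Lemma}

\begin{proof}
Suppose that a network of size $s$ realizes $a/b\in(0,1)$, in lowest terms. Let $D=\det(I-Q)$, and let $D_1$ be the entry of $\operatorname{adj}(I-Q)R$ that corresponds to this probability. Both are integer polynomials of degree at most $s$ in the probabilities of $S$, and
\begin{equation}\label{eq_rel}
bD_1=aD.
\end{equation}

The polynomial relations over $\mathbb{Q}$ among the probabilities of $S$ form a finitely generated ideal. By Tarski's transfer principle \cite{BCR}, a finite system of polynomial equations and inequalities over $\mathbb{Q}$ that has a real solution has a real algebraic solution. So we can replace the probabilities of $S$, once and for all, by positive algebraic numbers that satisfy every one of these relations. Every network remains absorbing, so $D\ne0$, and (\ref{eq_rel}) still holds.

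Choose a positive integer $c$ whose product with each of these numbers is an algebraic integer. Choose integers $i$ and $j$ with $ia+jb=1$. By (\ref{eq_rel}),
$$c^sD/b=i\,c^sD_1+j\,c^sD.$$
This is a nonzero algebraic integer, so one of its conjugates has modulus at least $1$.

In every conjugate of $I-Q$, the absolute values in a row sum to at most a constant $A\ge2$ that depends only on $S$. Thus every conjugate of $D$ has modulus at most $A^s$. We conclude that $b\le(cA)^s$, and so $\kappa(S)\ge1/\log(cA)$.
\end{proof}

\end{document}
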